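\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\title{The Optimal Finite-Memory Error Exponent for Many Hypotheses Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite-Memory Testing of Many Hypotheses}
\institute{}
\maketitle

\begin{abstract}
In 1970, Hellman and Cover found the least error with which an $S$-state learner can decide between two hypotheses, and with it a closed form for the error exponent in $S$. We show that, unless P${}={}$NP, their solution has no efficiently computable extension to $M$ hypotheses, not even a rough one. For every $\epsilon>0$ it is NP-hard to approximate the optimal exponent, or the number of states needed for a fixed error, within a factor $M^{1/4-\epsilon}$. A linear program approximates the exponent within a factor $M$. We also show that chains, stars, trees, and all other machines with a bounded number of transitions per state can lose a factor of order $\sqrt M$ in the exponent.
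\end{abstract}

\section{Introduction}

A basic model of learning with limited memory is a randomized machine with $S$ states that reads an endless i.i.d.\ sample and must name the distribution generating it. For two equally likely hypotheses $P_1,P_2$, Hellman and Cover \cite{HellmanCover} proved that the infimum of the long-run error is
\begin{equation}
\frac{1}{1+\Gamma^{(S-1)/2}},\qquad
\Gamma=\max_{x,x'}\frac{P_1(x)P_2(x')}{P_2(x)P_1(x')}.
\label{eqn:hc}
\end{equation}

\noindent Each added state is thus worth $\frac12\ln\Gamma$ in the exponent. The bound is approached by a chain of states that moves one way on the most favorable observation and the other way on the least favorable one.

Several extensions are known. In \cite{Yakowitz}, more than two hypotheses are treated under additional assumptions on the distributions. In \cite{LeightonRivest}, the bias of a coin is estimated, with a lower bound derived from the spanning trees of the machine. Deterministic binary tests are bounded in \cite{Deterministic}, and the exact exponent of a binary test with adversarial sources is found in \cite{Adversarial}. The survey \cite{Survey} gives a fuller history. The counterpart of Eqn.~\ref{eqn:hc} for an arbitrary family of $M$ hypotheses has remained open, even at the level of the exponent. Optimizing a stochastic controller for a partially observed decision process is known to be NP-hard \cite{Controllers}, but that reduction uses actions that change the environment, and a passive learner has none.

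We answer the general question negatively. We construct testing problems whose memory requirement is tied to the chromatic number of a graph. Unless P${}={}$NP, no expression that can be evaluated in polynomial time gives the exponent, even within a factor $M^{1/4-\epsilon}$. The main step is a lower bound that holds for all machines. It cannot be obtained by restricting attention to chains or trees, since we also show that densely connected machines can be polynomially better.

\section{Approach}

Let $P_1,\ldots,P_M$ be distinct, strictly positive distributions on a finite alphabet $X$. A \emph{machine} has $S$ states, an initial state, a decision attached to each state, and a time-invariant probability $f(v\mid u,x)$ of moving from $u$ to $v$ on reading $x$. Its \emph{error} is the maximum, over the hypotheses, of the limiting expected fraction of time spent in states with a wrong decision. Let $S^*(\delta)$ be the least number of states of a machine with error at most $\delta$. The lower and upper exponents are
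\begin{equation}
\underline E=\liminf_{\delta\to0}\frac{\ln(1/\delta)}{S^*(\delta)},\qquad
\overline E=\limsup_{\delta\to0}\frac{\ln(1/\delta)}{S^*(\delta)}.
\end{equation}

\noindent Averaging the error over a fixed positive prior gives the same exponents.

Given rational $P_1,\ldots,P_M$, \emph{can these quantities be computed efficiently?} To \emph{approximate} a quantity within a factor $\phi$ means to output an interval $[z,\phi z]$ containing it.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1/4)$ and $\delta\in(0,1/4]$. Approximating any one of $\underline E$, $\overline E$, and $S^*(\delta)$ within a factor $M^{1/4-\epsilon}$ is NP-hard.
\end{theorem}

Let $G$ be a graph on $n\ge3$ vertices, and put $K=(4n)^n$. There are $M=2n$ hypotheses $(c,\sigma)$, where $c$ is a vertex and $\sigma=\pm1$. There are $3n$ symbols $(a,s)$, where $a$ is a vertex and $s\in\{-1,0,1\}$. The distribution $P_{c,\sigma}$ is proportional to
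\begin{equation}
W_{c,\sigma}(a,s)=
\begin{cases}
1+\sigma s/n & s\ne0,\ a=c,\\
K^2 & s\ne0,\ a\text{ adjacent to }c,\\
1/K & s\ne0,\ a\ne c\text{ not adjacent to }c,\\
K & s=0,\ a=c,\\
1 & s=0,\ a\ne c.
\end{cases}
\label{eqn:instance}
\end{equation}

\noindent The vertex $c$ is easy to learn from the symbols $(a,0)$. The sign is visible only through the symbols $(c,\pm1)$, and the symbols of adjacent vertices drown these out. Write $\chi$ for the chromatic number of $G$ and $\lambda=\ln(1/\delta)$.

\begin{theorem}\label{thm:graph}
For the hypotheses in Eqn.~\ref{eqn:instance} and every $\delta\in(0,1/4]$,
\begin{equation}
\frac1{88}\left(\frac{\chi}{1+\ln n}\right)^{1/4}
\le\frac{S^*(\delta)}{n\lambda}\le 13\chi .
\label{eqn:sandwich}
\end{equation}
\end{theorem}

For lower bounds it is enough to consider irreducible machines. To see this, delete the unreachable states and, at each step, return to the initial state with probability $\tau$. The new machine is irreducible under every hypothesis. Its stationary law is an Abel average of the original state distributions, so its error tends to the original error as $\tau\to0$.

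We view a machine as a directed multigraph on its states. For $u\ne v$, each positive $f(v\mid u,x)$ gives an \emph{arc} $e$ from $u$ to $v$ with symbol $x_e=x$ and weight $f_e=f(v\mid u,x)$. Conversely, any positive arc weights define a machine after multiplication by a small common factor, with self-loops taking the remaining probability.

An \emph{$r$-tree} consists of one outgoing arc from each state other than $r$, chosen so that every state has a path to $r$. The Markov chain tree theorem \cite{LeightonRivest} states that the stationary law of an irreducible machine satisfies
\begin{equation}
\pi_\theta(r)\ \propto\ Z_\theta(r)=\sum_{r\text{-trees }T}\ \prod_{e\in T}f_eP_\theta(x_e).
\label{eqn:tree}
\end{equation}

\noindent All trees have $S-1$ arcs. Hence each $P_\theta$ matters only up to scale, and we may use $W$ in place of $P$.

\subsection{Proof of the upper bound}\label{sec:upper}

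A \emph{network} has states in layers $0,\ldots,J$ and weighted, labeled arcs from each layer to the next. Layer $0$ is a single source $o$ from which every state is reachable. Layer $J$ has one terminal for each hypothesis. Every state $v\ne o$ also has a nonempty \emph{reset set} $g_v\subseteq X$. Define
\begin{equation}
L_o(\theta)=1,\qquad
L_v(\theta)=\sum_{e:\,u\to v}L_u(\theta)\,\frac{f_eP_\theta(x_e)}{P_\theta(g_v)},
\label{eqn:network}
\end{equation}

\noindent and write $L_i$ for the value at the terminal of hypothesis $i$. The next lemma uses long holding times at the terminals, as in \cite{HellmanCover}.

\begin{lemma}\label{lem:network}
If $\sum_{i\ne\theta}L_i(\theta)/L_\theta(\theta)<\delta$ for every $\theta$, then some machine on the states of the network has error at most $\delta$.
\end{lemma}

\begin{proof}
Multiply all arc weights by a small $\tau>0$. For $v\ne o$ and $x\in g_v$, add an arc from $v$ to $o$ with symbol $x$. Its weight is $\tau^{J+1}$ if $v$ is a terminal and $1$ otherwise. Each terminal decides its own hypothesis.

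At a nonterminal $v\ne o$, the balance equation is
\[
\pi_\theta(v)\bigl(P_\theta(g_v)+O(\tau)\bigr)
=\tau\sum_{e:\,u\to v}\pi_\theta(u)f_eP_\theta(x_e).
\]
By induction, $\pi_\theta(v)/\pi_\theta(o)=\tau^j(L_v(\theta)+o(1))$ in layer $j<J$. At a terminal the ratio is $\tau^{-1}(L_v(\theta)+o(1))$. As $\tau\to0$, the stationary law therefore concentrates on the terminals in proportion to $L_i(\theta)$. \qed
\end{proof}

Color $G$ with $\chi$ colors, and set
\begin{equation}
m=\lceil n\ln(3/\delta)\rceil\le3n\lambda,\qquad
m'=\lceil\lambda\rceil+1\le3\lambda .
\label{eqn:lengths}
\end{equation}

\noindent All arcs in the following network have weight $1$. For each color class $I$ and sign $s$, attach to the source a \emph{trunk} of $m$ steps. Each step has parallel arcs with the symbols $(a,s)$, $a\in I$, and ends at a state with reset set $\{(a,-s):a\in I\}$. To the end of this trunk attach, for each $a\in I$, an \emph{arm} of $m'$ steps ending at the terminal of hypothesis $(a,s)$. Each step of the arm has symbol $(a,0)$. Its reset set consists of all symbols with second coordinate $0$, and this set has $W$-weight $K+n-1$ under every hypothesis.

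Suppose $(c,\sigma)$ is true. If $c\notin I$, a trunk step multiplies $L$ by $1$. If $c\in I$, it multiplies $L$ by $\rho^{\sigma s}$, where
\begin{equation}
\rho=\frac{1+1/n+\xi}{1-1/n+\xi}\ge e^{1/n}.
\label{eqn:rho}
\end{equation}

\noindent Here $\xi=(|I|-1)/K$ because $I$ is independent. The inequality uses only $0\le\xi\le1$ and $\ln\frac{1+z}{1-z}\ge2z$. Up to a common factor, an arm multiplies $L$ by $K^{m'}$ if $a=c$ and by $1$ otherwise. The sum in Lemma~\ref{lem:network} is thus at most
\begin{equation}
e^{-m/n}+2nK^{-m'}\le2\delta/3 .
\label{eqn:error}
\end{equation}

\noindent The number of states is $1+2\chi m+2nm'\le13\chi n\lambda$, which proves the upper bound in Theorem~\ref{thm:graph}.

\subsection{Proof of a bound on cheapest trees}

Since $K$ is large, the sums in Eqn.~\ref{eqn:tree} are governed by cheapest trees, as in the small-noise theory of Markov chains \cite{FreidlinWentzell}. We will see that learning the sign at $c$ requires such a tree to contain many symbols $(c,\pm1)$. This subsection limits how often that can happen for many vertices at once.

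An arc \emph{leaves} a set if its tail is inside and its head is outside, and \emph{enters} it in the opposite case. A family of sets is \emph{laminar} if any two members are nested or disjoint. We need the duality for cheapest trees due to Edmonds and Fulkerson \cite{Edmonds,Fulkerson}, in a form that serves all roots together.

\begin{lemma}\label{lem:dual}
Let $w\ge0$ be arc costs on a strongly connected loopless multigraph. There is a laminar family of proper nonempty sets $A$ of states, with weights $y_A>0$, such that
\begin{equation}
\sum_{A\text{ left by }e}y_A\le w(e)\quad\text{for all }e,\qquad
\mathrm{opt}(r)=\sum_{A\not\ni r}y_A\quad\text{for all }r,
\label{eqn:dual}
\end{equation}
where $\mathrm{opt}(r)$ is the least cost of an $r$-tree.
\end{lemma}

\begin{proof}
An $r$-tree leaves every nonempty set that omits $r$. So the first condition implies $\mathrm{opt}(r)\ge\sum_{A\not\ni r}y_A$, and it suffices to find trees attaining this value.

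We use induction on the number of states, the case of one state being trivial. At each state $u$, subtract the least outgoing cost from all outgoing arcs and assign it to $\{u\}$. The arcs of reduced cost zero contain a cycle $C$. Contract $C$, delete the loops, and apply the induction hypothesis to the reduced costs. Expand the resulting sets, add the singleton weights, and discard sets of weight zero. The family is laminar and satisfies the first condition.

A cheapest tree of the contracted graph extends to an $r$-tree by adding all arcs of $C$ but one. The omitted arc starts at $r$ if $r\in C$, and otherwise at the tail of the tree arc leaving $C$. This adds no reduced cost, so the tree has the required original cost. \qed
\end{proof}

If an $r$-tree $T$ leaves each set $A$ exactly $x_A$ times, then
\begin{equation}
\begin{split}
w(T)-\mathrm{opt}(r)={}&\sum_{e\in T}\Bigl(w(e)-\sum_{A\text{ left by }e}y_A\Bigr)\\
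&+\sum_{A\not\ni r}y_A(x_A-1)+\sum_{A\ni r}y_Ax_A ,
\end{split}
\label{eqn:slack}
\end{equation}

\noindent and every term is nonnegative. In particular, each arc of a cheapest tree meets the first condition of Eqn.~\ref{eqn:dual} with equality. Such a tree leaves each set at most once, and leaves no set containing its root.

\begin{lemma}\label{lem:main}
Let $U$ be a set of $k\ge1$ vertices of $G$, and let $\alpha$ be the size of a largest independent subset of $U$. Consider a loopless directed multigraph on $S$ states in which some arcs are marked with a vertex of $G$. Let $\beta$ and $w_c$, $c\in U$, be real arc costs such that
\begin{enumerate}
\item[(a)] $|w_c(e)-w_{c'}(e)|\le3$ for all $c,c',e$;
\item[(b)] $w_c(e)=\beta(e)-1$ if $e$ is marked $c$;
\item[(c)] $w_c(e)=\beta(e)-2$ if the mark of $e$ is adjacent to $c$.
\end{enumerate}
For each $c\in U$, let $T_c$ be a $w_c$-cheapest $r_c$-tree, where the roots $r_c$ are arbitrary. If $N_c(T)$ counts the arcs of $T$ marked $c$, then
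\[
\sum_{c\in U}N_c(T_c)\le21\,\kappa S,\qquad \kappa=k^{3/4}\alpha^{1/4}.
\]
\end{lemma}

\begin{proof}
Add a constant to $\beta$ and to all $w_c$ so that $w_c\ge1$. Make the multigraph strongly connected by adding unmarked arcs of a common, very large cost. The trees $T_c$ remain cheapest. Apply Lemma~\ref{lem:dual} to each $w_c$.

Call $(u,c)$ a \emph{use} if the arc of $T_c$ out of $u$ is marked $c$. Denote that arc by $e_c(u)$ and its head by $v_c(u)$. We must count the uses.

\smallskip\noindent\emph{Step 1: a set for each use.}
The sets in the family of $w_c$ that are left by $e_c(u)$ form a chain of total weight $w_c(e_c(u))\ge1$. For fixed $c$, the chains of different uses have no member in common. Fix $t_c\in(0,1]$, to be chosen in Step 2. Go through the chain from the largest set to the smallest, and let $A_c(u)$ be the first set at which the accumulated weight is at least $t_c$. We call the sets $A_c(u)$ the \emph{$c$-sets}.

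The arc $e_c(u)$ is the only arc of $T_c$ leaving $A_c(u)$. Also, $A_c(u)$ is the smallest $c$-set containing $u$, since a smaller one would be left by two arcs of $T_c$.

Let $(u,c)$ and $(u,c')$ be uses with $c,c'$ adjacent. We claim that
\begin{equation}
\beta(e_{c'}(u))\le\beta(e_c(u))\quad\Longrightarrow\quad v_{c'}(u)\in A_c(u).
\label{eqn:trap}
\end{equation}
Indeed, (b) and (c) give $w_c(e_{c'}(u))\le w_c(e_c(u))-1$. The members of the chain contained in $A_c(u)$, including $A_c(u)$ itself, have total weight greater than $w_c(e_c(u))-1$. If $e_{c'}(u)$ left $A_c(u)$ it would leave all of them, contrary to Eqn.~\ref{eqn:dual}.

Since $v_c(u)\notin A_c(u)$, adjacent vertices have different heads at $u$. Therefore
\begin{equation}
\text{at most $\alpha$ uses at a given state have the same head.}
\label{eqn:heads}
\end{equation}

\smallskip\noindent\emph{Step 2: the other trees seldom leave the $c$-sets.}
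Let $Q(c,c')$ be the number of pairs consisting of an arc of $T_{c'}$ and a $c$-set that it leaves. By (a), the $w_c$-cost of $T_{c'}$ exceeds that of a $w_c$-cheapest $r_{c'}$-tree by at most $6S$. Eqn.~\ref{eqn:slack}, applied to $w_c$ and $T_{c'}$, gives
\[
\sum_Ay_A\max(x_A-1,0)\le6S .
\]
If $t_c$ is uniform on $(0,1]$, each $A$ is selected with probability at most $y_A$, and at most $S$ sets are selected. Hence the mean of $Q(c,c')$ is at most $7S$. For each $c$ we fix $t_c$ so that
\begin{equation}
\sum_{c'\in U}Q(c,c')\le7kS .
\label{eqn:exits}
\end{equation}

\smallskip\noindent\emph{Step 3: the other trees seldom enter low $c$-sets.}
The \emph{height} of an arc of $T_c$ is the largest number of arcs marked $c$ on a path in $T_c$ that ends with this arc. For a use, let $h_c(u)\ge1$ be the height of $e_c(u)$, and give $A_c(u)$ the same height. If $A_c(u')\subsetneq A_c(u)$, the path from $u'$ to the root passes through $e_c(u)$, so $h_c(u')<h_c(u)$. Thus a state belongs to at most $j$ of the $c$-sets of height at most $j$.

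Split $T_{c'}$ into arc-disjoint paths by joining, at each state, the outgoing arc to an incoming arc of greatest height, when both exist. This is a weighted long-path decomposition \cite{LongPath}. If one of the paths has $j$ arcs marked $c'$, then all its arcs have height at most $j$.

A path enters a set no more often than it leaves it, except for one extra entry when it ends inside the set. Summed over the $c$-sets of height at most $j$, the entries of this path therefore exceed its exits by at most $j$. The numbers $j$ add up to at most $S$ over all the paths. Consequently there are at most $Q(c,c')+S$ pairs consisting of a use $(u,c')$ and a $c$-set of height at most $h_{c'}(u)$ entered by $e_{c'}(u)$.

Call $(u,c,c')$ a \emph{comparison} if $(u,c)$ and $(u,c')$ are uses and $h_c(u)\le h_{c'}(u)$. We allow $c=c'$. Its \emph{displacement} is the number of $c$-sets left by $e_{c'}(u)$, plus the number of $c$-sets of height at most $h_{c'}(u)$ entered by $e_{c'}(u)$. By Eqn.~\ref{eqn:exits}, the total displacement of all comparisons is at most
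\begin{equation}
\sum_{c,c'}\bigl(2Q(c,c')+S\bigr)\le15k^2S .
\label{eqn:displacement}
\end{equation}

\smallskip\noindent\emph{Step 4: uses with small sets.}
Put $q=\kappa/\alpha\ge1$, and call a use \emph{small} if $|A_c(u)|\le q$. Fix $u$, and put each state independently in a random set $Y$ with probability $1/(2q)$. Keep a small use $(u,c)$ if $v_c(u)\in Y$ and $A_c(u)\cap Y=\emptyset$. Each small use is kept with probability at least $1/(4q)$. By Eqn.~\ref{eqn:trap}, the vertices of the kept uses form an independent set. So there are at most $4q\alpha=4\kappa$ small uses at $u$, and at most $4\kappa S$ in all.

\smallskip\noindent\emph{Step 5: uses near a branching.}
For each $c$, take the $c$-sets with more than $q$ states, together with the set of all states. Under inclusion they form a rooted tree $F_c$. Call a node \emph{special} if it is the root or has at least two children. Put
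\[
\Delta=\bigl\lceil\sqrt{k/\alpha}\,\bigr\rceil\le2\sqrt{k/\alpha}.
\]
A use that is not small is \emph{regular} if no special node is within distance $\Delta$ of $A_c(u)$ in $F_c$, and \emph{irregular} otherwise.

Suppose $F_c$ is not a single node and has $\ell$ leaves. The leaves are disjoint sets, so $\ell\le S/q$. Fewer than $\ell$ nodes have two or more children. Deleting the special nodes leaves at most $2\ell$ paths, because each path ends at a leaf or just above a node with two or more children. Each path has at most $2\Delta$ nodes within distance $\Delta$ of a special node. So $c$ has at most $4\Delta\ell+\ell\le5\Delta S/q$ irregular uses. Their total number is at most $5\Delta kS/q\le10\kappa S$.

\smallskip\noindent\emph{Step 6: regular uses.}
The \emph{location} of a state in $F_c$ is the smallest node containing it. The \emph{window} of a regular use $(u,c)$ consists of the states whose location is within distance $\Delta$ of $A_c(u)$. The nodes within that distance all lie on one of the paths of Step 5. For fixed $c$, each state is therefore in at most $2\Delta+1$ windows. The sizes of all windows add up to at most $(2\Delta+1)kS$.

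Suppose $(u,c)$ is regular and the comparison $(u,c,c')$ has displacement at most $\Delta$. We show that $v=v_{c'}(u)$ lies in the window of $(u,c)$.

If $v\in A_c(u)$, its location is $j$ levels below $A_c(u)$ for some $j\ge0$. The $j$ sets on the way down omit $u$, so $e_{c'}(u)$ enters all of them. Their heights are less than $h_c(u)\le h_{c'}(u)$. Hence $j\le\Delta$.

If $v\notin A_c(u)$, the arc leaves $j$ nodes of $F_c$, where $1\le j\le\Delta$. Then $v$ lies in the $j$th ancestor of $A_c(u)$ but not in the child of that ancestor which contains $u$. The ancestor is not special, so it has no other child, and it is the location of $v$.

By Eqn.~\ref{eqn:heads}, there are thus at most $\alpha(2\Delta+1)kS\le5\kappa^2S$ such comparisons. By Eqn.~\ref{eqn:displacement}, at most $15k^2S/\Delta\le15\kappa^2S$ comparisons have displacement greater than $\Delta$.

Let $R_u$ be the number of regular uses at $u$. Any two of them, equal or not, form a comparison in at least one order. Therefore
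\[
\frac1{2S}\Bigl(\sum_uR_u\Bigr)^2\le\frac12\sum_uR_u^2\le20\kappa^2S ,
\]
and $\sum_uR_u\le7\kappa S$. Adding the small, irregular, and regular uses gives at most $21\kappa S$. \qed
\end{proof}

\subsection{Proof of the lower bound}

Take an irreducible machine with $S$ states and error at most $\delta$ for Eqn.~\ref{eqn:instance}. Mark an arc with $a$ when its symbol is $(a,\pm1)$. Write
\[
\omega_{c,\sigma}(T)=\prod_{e\in T}f_eW_{c,\sigma}(x_e),
\]
and let $Z_{c,\sigma}(r)$ be the sum of these weights over the $r$-trees.

The states deciding $(c,+)$ have mass at least $1-\delta$ under $(c,+)$ and at most $\delta$ under $(c,-)$. Some state $r$ therefore has $\pi_{c,+}(r)/\pi_{c,-}(r)\ge(1-\delta)/\delta$. Some state $r'$ satisfies the same inequality with the signs exchanged. On multiplying the two inequalities, the normalizing constants in Eqn.~\ref{eqn:tree} cancel. So there are a root $r_c\in\{r,r'\}$ and a sign $\sigma_c$ with
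\begin{equation}
\frac{Z_{c,\sigma_c}(r_c)}{Z_{c,-\sigma_c}(r_c)}\ge\frac{1-\delta}{\delta}>\delta^{-3/4}.
\label{eqn:ratio}
\end{equation}

\noindent The last inequality is strict for $\delta\le1/4$. The bound $\delta^{-3/4}$ therefore survives the arbitrarily small change in error incurred in making a machine irreducible.

Let $\mu_c$ be the distribution on $r_c$-trees proportional to $\omega_{c,\sigma_c}$. Changing the sign changes the weight of $T$ by a factor of at most $\gamma^{N_c(T)}$, where $\gamma=(n+1)/(n-1)$. Note that $\gamma\le2$ and $\ln\gamma\le3/n$. By Jensen's inequality,
\[
\delta^{3/4}\ge
\mathbb E_{\mu_c}\frac{\omega_{c,-\sigma_c}(T)}{\omega_{c,\sigma_c}(T)}
\ge\gamma^{-\mathbb E_{\mu_c}N_c},
\]
and hence
\begin{equation}
\mathbb E_{\mu_c}N_c\ge n\lambda/4 .
\label{eqn:many}
\end{equation}

To pass from random trees to cheapest trees without losing a factor that grows with $S$, we first thin out the arcs. Fix a state $u$. The at most $2n$ numbers $Z_{c,\sigma}(r_c)$ with $r_c\ne u$ are linear in the weights of the arcs out of $u$. Those with $r_c=u$ do not depend on these weights. By Carath\'eodory's theorem for cones, we can preserve all these numbers with at most $2n$ positive weights out of $u$.

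Do this at each state in turn, and redefine $\omega$ and $\mu_c$ with the new weights. The ratios in Eqn.~\ref{eqn:ratio} are unchanged, so Eqn.~\ref{eqn:many} still holds. There are now at most $(2n)^S$ trees with any given root.

Define $\beta(e)=-\log_Kf_e$ and
\[
w_c(e)=
\begin{cases}
\beta(e)-1 & e\text{ is marked }c,\\
\beta(e)-\log_KW_{c,\sigma_c}(x_e) & \text{otherwise}.
\end{cases}
\]
Then $w_c-\beta$ takes values in $\{-2,-1,0,1\}$, and conditions (a)--(c) of Lemma~\ref{lem:main} hold. Let $T_c$ be a $w_c$-cheapest $r_c$-tree. For every $r_c$-tree $T$,
\begin{equation}
-\log_K\omega_{c,\sigma_c}(T)=w_c(T)+N_c(T)+\zeta(T),
\label{eqn:cost}
\end{equation}

\noindent where $\zeta(T)$ comes from the factors $1\pm1/n$ and lies in a fixed interval of length $S\log_K\gamma\le S\log_K2$.

The base-$K$ entropy of $\mu_c$ is at most $S\log_K(2n)$, and $Z_{c,\sigma_c}(r_c)\ge\omega_{c,\sigma_c}(T_c)$. Therefore
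\[
\mathbb E_{\mu_c}\bigl[-\log_K\omega_{c,\sigma_c}(T)\bigr]
\le-\log_K\omega_{c,\sigma_c}(T_c)+S\log_K(2n).
\]
Substituting Eqn.~\ref{eqn:cost} and using $w_c(T)\ge w_c(T_c)$ gives
\begin{equation}
\mathbb E_{\mu_c}N_c\le N_c(T_c)+S\log_K(4n)=N_c(T_c)+S/n .
\label{eqn:cheapest}
\end{equation}

Choose a nonempty vertex set $U$ that maximizes $k/\alpha$, with $k$ and $\alpha$ as in Lemma~\ref{lem:main}. Averaging Eqns.~\ref{eqn:many} and \ref{eqn:cheapest} over $c\in U$ and applying that lemma yields
\begin{equation}
n\lambda/4\le21(\alpha/k)^{1/4}S+S/n\le22(\alpha/k)^{1/4}S .
\label{eqn:hall}
\end{equation}

Finally, color $G$ by repeatedly removing a largest independent set. When $j$ vertices remain, the removed set has at least $j\alpha/k$ of them. Dividing the cost of each color equally among its vertices gives the usual greedy bound
\[
\chi\le\frac k\alpha\sum_{j=1}^n\frac1j\le\frac k\alpha(1+\ln n).
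\]
With Eqn.~\ref{eqn:hall}, this completes the proof of Theorem~\ref{thm:graph}.

\subsection{Relationship to the Two-Hypothesis Solution}

Although the exponent in Eqn.~\ref{eqn:hc} has no tractable exact extension, it does extend to a tractable bound. Let $\ell_\theta=(\ln P_\theta(x))_{x\in X}$ and define
\begin{equation}
\Lambda=\max_{t,\eta}\ \min_{i\ne\theta}\
\bigl\{\eta_\theta-\eta_i+\langle t_\theta-t_i,\ell_\theta\rangle\bigr\},
\label{eqn:lp}
\end{equation}

\noindent where $t_1,\ldots,t_M$ range over distributions on $X$ and $\eta_1,\ldots,\eta_M$ over the reals. This is a linear program of polynomial size. Its value is finite, since the offsets cancel in the sum of the terms for $(i,\theta)$ and $(\theta,i)$. It is positive, since the choice $t_i=P_i$, $\eta_i=-\langle P_i,\ell_i\rangle$ makes each term a Kullback--Leibler divergence.

\begin{proposition}
For every family of hypotheses and every $\delta<1/2$,
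\[
S^*(\delta)\ge1+\frac1\Lambda\ln\frac{1-\delta}{\delta},
\qquad\text{and}\qquad
\frac\Lambda M\le\underline E\le\overline E\le\Lambda .
\]
\end{proposition}

\begin{proof}
Take an irreducible machine with error at most $\delta$. For $\ell\in\mathbb R^X$, let
\[
\Phi_i(\ell)=\ln\sum_{r\text{ deciding }i}\ \sum_{r\text{-trees }T}\ \prod_{e\in T}f_e\exp\ell(x_e).
\]
This function is convex, and its gradient is $S-1$ times a distribution on $X$. Write its tangent at $\ell_i$ as $(S-1)(\eta_i+\langle t_i,\ell\rangle)$. Convexity and Eqn.~\ref{eqn:tree} give, for $i\ne\theta$,
\[
(S-1)\bigl(\eta_\theta-\eta_i+\langle t_\theta-t_i,\ell_\theta\rangle\bigr)
\ge\Phi_\theta(\ell_\theta)-\Phi_i(\ell_\theta)\ge\ln\frac{1-\delta}{\delta}.
\]
This proves the bound on $S^*(\delta)$, and hence $\overline E\le\Lambda$.

Conversely, take an optimal solution of Eqn.~\ref{eqn:lp}. Form a network of $M$ paths of length $J$ from the source, with every reset set equal to $X$. On path $i$, let each symbol $x$ occur $Jt_i(x)+O(1)$ times, and let the weights multiply to $e^{J\eta_i}$. Then $L_i(\theta)/L_\theta(\theta)\le e^{-J\Lambda+O(1)}$ for $i\ne\theta$. By Lemma~\ref{lem:network}, $MJ+1$ states achieve error $e^{-J\Lambda+O(1)}$ as $J\to\infty$. \qed
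\end{proof}

For $M=2$ we have $\Lambda=\frac12\max_{t_1,t_2}\langle t_1-t_2,\ell_1-\ell_2\rangle=\frac12\ln\Gamma$. The first inequality of the proposition is then the Hellman--Cover bound.

\subsection{Reduction Procedure}

We now prove Theorem~\ref{thm:hard}. Zuckerman \cite{Zuckerman}, derandomizing a result of Feige and Kilian \cite{FeigeKilian}, showed that for every $\epsilon'>0$ it is NP-hard to approximate the chromatic number of an $n$-vertex graph within $n^{1-\epsilon'}$.

Given $G$, form the distributions of Eqn.~\ref{eqn:instance}. Each probability is a rational number with $O(n\log n)$ bits, so this takes polynomial time. Let $V$ be any one of
\[
\frac{S^*(\delta)}{n\lambda},\qquad
\frac1{n\underline E},\qquad
\frac1{n\overline E}.
\]
All three satisfy the bounds in Eqn.~\ref{eqn:sandwich}, because those bounds do not depend on $\delta$. An approximation within $\phi=(2n)^{1/4-\epsilon}$ supplies an interval $[z,\phi z]$ containing $V$. Then
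\begin{equation}
\frac z{13}\le\chi\le n^{3/4}\chi^{1/4}\le88\,\phi z\,n^{3/4}(1+\ln n)^{1/4}.
\end{equation}

\noindent The ratio of the outer terms is at most $n^{1-\epsilon/2}$ for all sufficiently large $n$. The approximation therefore solves an NP-hard problem.

\section{Example}

One might expect the coloring machine of Sect.~\ref{sec:upper} to be close to optimal. The complete graph shows that it is not. Call an ordered pair of distinct states a \emph{transition} if some arc joins the first to the second.

\begin{theorem}
Let $G$ be the complete graph on $n=b^2\ge4$ vertices, and let $\delta\le1/4$. For the $M=2n$ hypotheses of Eqn.~\ref{eqn:instance}, $S^*(\delta)=O(n^{3/2}\lambda)$, but every machine with error at most $\delta$ has at least $n^2\lambda/8$ transitions.
\end{theorem}

\begin{proof}
Arrange the vertices in a $b\times b$ array. For a sign $s$, we build a block that leads from a state $p$ to a state $p'$. All weights are $1$, and every reset set consists of the symbols with second coordinate $0$.

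For each row $i$, join $p$ to a state $u_i$ by a path of three steps. Each step has parallel arcs $(a,0)$ for the vertices $a$ of that row. For each column $j$, join a state $v_j$ to $p'$ in the same way, using the vertices of that column. Finally, join $u_i$ to $v_j$ by one arc with symbol $(a_{ij},s)$, where $a_{ij}$ is the vertex in row $i$ and column $j$. The block adds $6b+1$ states.

Under $(c,\sigma)$, the paths for the row and column of $c$ each have $W$-weight $A=(K+b-1)^3$. Every other row or column path has weight $B=b^3$. Up to a factor that is the same for all hypotheses and both signs, the block multiplies $L$ by
\[
1+\frac{\sigma s}{n}+\xi,\qquad
\xi=K^2\,\frac{2(b-1)AB+(b-1)^2B^2}{A^2}\le\frac{b^5}{K}\le1 .
\]
For each sign, use $m$ consecutive blocks as a trunk, and attach all $n$ arms of that sign to its end. The lengths are those of Eqn.~\ref{eqn:lengths}. Eqns.~\ref{eqn:rho} and \ref{eqn:error} apply as before. The resulting machine has $1+2(6b+1)m+2nm'=O(n^{3/2}\lambda)$ states.

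For the second claim, first take an irreducible machine and one of its transitions. Let $D_a$ be the total weight of the arcs of this transition that are marked $a$, and suppose some $D_a$ is positive. Given that a tree drawn from $\mu_c$, before any thinning, uses this transition, its arc there is marked $c$ with probability at most
\[
\frac{2D_c}{2D_c+K^2\sum_{a\ne c}D_a}\le\frac{D_c}{\sum_aD_a}.
\]
Each transition thus contributes at most $1$ to $\sum_c\mathbb E_{\mu_c}N_c$. By Eqn.~\ref{eqn:many}, this sum is at least $n^2\lambda/4$.

Making a machine irreducible adds at most one transition for each reachable state other than the initial one. Each such state already has an incoming transition, so the number of transitions at most doubles. \qed
\end{proof}

Chains, stars, and trees, with or without resets, have $O(S)$ transitions. On this family their exponent is $O(M^{-2})$, while the optimal exponent is $\Omega(M^{-3/2})$.

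\section{Summary}

We showed that the optimal error exponent for testing $M$ hypotheses with finite memory is NP-hard to approximate within $M^{1/4-\epsilon}$, as is the number of states needed for a fixed error. Unless P${}={}$NP, this rules out an efficiently computable general form of the Hellman--Cover solution. A linear program gives the exponent within a factor $M$, and reaching the optimum within a constant factor can require on the order of $\sqrt M$ transitions per state.

The best approximation factor between $M^{1/4}$ and $M$ remains open. The hardness result needs $M$ to grow and uses exponentially small probabilities, so it does not exclude exact solutions for a fixed number of hypotheses or for structured families. We also do not prove that $\underline E=\overline E$ in general; all our bounds hold for both.

\end{document}
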